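# Dimension Reduction for Adaptively Chosen Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Johnson–Lindenstrauss lemma survives adaptivity. Points arrive one at a time, each must be embedded immediately and permanently, and later points may depend on all embeddings released so far. A linear map into $\mathbb R^m$ is broken by $m+2$ such points. We show that a nonlinear rule needs only polylogarithmically many coordinates. For every sequence in the unit ball of $\mathbb R^d$, our deterministic online embedding preserves all distances up to a factor $1\pm\varepsilon$ and an additive error $\tau$, and the $t$-th point uses only the first $(\log(2t)/\varepsilon)^{O(1/\sqrt\varepsilon)}\log^2(1/\tau)$ coordinates. The proof combines an extension theorem for approximate isometries with an almost isometric sparsification of vectors indexed by a tree. This is an existence result, and we do not give an efficient algorithm.

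## 1 Introduction

Many learning methods begin by replacing the data with low dimensional vectors that have almost the same geometry. The standard justification is the lemma of Johnson and Lindenstrauss (1984): a random linear map into $O(\varepsilon^{-2}\log n)$ dimensions preserves the distances among $n$ points up to a factor $1\pm\varepsilon$. The map can be drawn in advance, so points can be embedded as they arrive. Random features for kernels are used in the same way (Rahimi and Recht, 2007).

This argument needs the data to be independent of the map. Independence fails in interactive settings, where the representations of earlier inputs influence which inputs come next. Hardt and Woodruff (2013) showed that adaptive inputs break every low dimensional linear sketch, even if only norm estimates are released. The known remedies restrict the problem in one of three ways. Some release estimates and keep the sketches hidden (Hassidim et al., 2020; Cherapanamjeri and Nelson, 2020). Others assume a computationally bounded adversary (Boyle et al., 2019). Terminal embeddings preserve distances from arbitrary queries to a fixed data set, but not between two queries (Narayanan and Nelson, 2019).

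Without these restrictions, the question is whether dimension reduction can be done by a *deterministic online embedding*. Such embeddings have been studied for general and doubling metrics (Indyk et al., 2010; Newman and Rabinovich, 2020; Bhore et al., 2024). For Euclidean inputs, the Gram–Schmidt process gives an exact embedding with one coordinate per point. We know of no earlier construction with distortion $1+\varepsilon$ and $o(n)$ coordinates, even when the aspect ratio is polynomial. Derandomizations of the Johnson–Lindenstrauss lemma need all points in advance (Engebretsen et al., 2002).

If the horizon is unknown, the number of coordinates of the $t$-th point should depend on $t$ rather than on $n$. This is the online form of a question of Elkin, Filtser and Neiman on prioritized dimension reduction, who asked for distortion $1+\varepsilon$ with $\mathrm{polylog}(t)$ coordinates (see Open Problem 2 of Mahabadi et al., 2018).

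We answer the online question positively at every prescribed resolution. Our contributions are the following.

1. We extend approximate isometries from finite sets to the whole space so that, apart from a much smaller term, the error is proportional to one low dimensional component of the extension.
2. We apply these extensions along a binary tree of time intervals. This gives an online code whose distortion does not grow with time.
3. We construct an almost isometric map that makes this code approximately sparse and keeps it online.
4. We deduce a Johnson–Lindenstrauss lemma of polylogarithmic dimension that holds against unbounded adaptive adversaries.

Section 2 defines the model and Section 3 explains the obstacles. Section 4 contains the extension theorem, Section 5 the construction and the main result, and Section 6 some open questions. All proofs are in the appendices. Throughout, $C$ is an absolute constant whose value may differ between occurrences, and $\log$ is the binary logarithm.

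## 2 Setting

We observe points $x_1,x_2,\ldots$ in the unit ball of $\mathbb R^d$, where $d$ is arbitrary. We put $x_0=0$ and $y_0=0$, so that statements about distances also cover norms.

**Definition 2.1.** An *online embedding* is a deterministic rule that assigns a vector $y_t\in\ell_2$ to each finite sequence $x_1,\ldots,x_t$. It has *accuracy* $(\varepsilon,\tau)$ if, for every input sequence and all $s,t\ge0$,

$$\big|\,|y_s-y_t|-|x_s-x_t|\,\big|\le\varepsilon|x_s-x_t|+\tau .$$

It has *dimension* $m(\cdot)$ if $y_t$ is always supported on the first $m(t)$ coordinates.

The guarantee covers every sequence. It therefore also covers an adversary who knows the rule, sees all outputs and has unlimited computing power. If distinct points are at distance at least $1/\Phi$, the choice $\tau=\varepsilon/\Phi$ gives a purely multiplicative error $2\varepsilon$. So the dimension should grow only polylogarithmically in $1/\tau$.

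The closest earlier result treats the case where the whole sequence is known in advance.

**Theorem 2.2** (Theorem 1.9, Mahabadi et al., 2018). *Fix $\alpha>0$. Every finite sequence in $\mathbb R^d$ has a Euclidean embedding in which the first $t$ points have distortion $O(\log\log t)$ and are supported on the first $O(\log^{3+\alpha}t)$ coordinates.*

Its proof alternates between two operations. A batch of points is embedded by a random projection. The embedding is then extended to the remaining points, using new coordinates that vanish on the batch. This is called an *outer extension*, and our construction uses the same notion.

For a map $F$ and a pair of points $x,x'$ we write $\Delta F=F(x)-F(x')$ and $\Delta x=x-x'$. We call $F$ an *$\varepsilon$-isometry* if $\big||\Delta F|^2-|\Delta x|^2\big|\le\varepsilon|\Delta x|^2$ for all pairs in its domain.

## 3 Adaptivity and permanent Embeddings

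Suppose that $y_t=\Gamma x_t$ for a possibly random $m\times d$ matrix $\Gamma$ with $m<d$. After submitting $m+1$ basis vectors, the adversary knows a unit vector in the kernel of $\Gamma$, and she submits it next. We cannot simply draw a new matrix, because the new images must be consistent with the old ones.

One could instead treat every point as its own batch in the proof of Theorem 2.2. This fails for two reasons. Each extension adds distortion, and a late point passes through all earlier extensions. Moreover, each batch takes new coordinates, so nothing is saved.

We resolve the first problem with a binary tree of time intervals, as in the logarithmic method of Bentley and Saxe (1980). When an interval ends, we construct one extension for all its points. A future point is split into three parts. One part enters the maps built inside the interval, one is stored at the interval, and one skips the interval. The main error is proportional to the stored part, which is never processed again. The accounting resembles the sparse vector technique of differential privacy (see Dwork and Roth, 2014): we pay when we stop, and almost nothing when we continue.

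The resulting code still has one block for every node of the tree, and its mass can be spread over many blocks. However, the code of a completed subtree ranges over a set of low dimension. A subtree that carries little mass compared with its successors can therefore be treated as a single block. Doing this gradually makes the code approximately sparse at a small cost in distortion. A single fixed matrix preserves the norms of *all* sparse vectors, so adaptivity is then harmless.

**Theorem 3.1** (Informal). *For fixed $\varepsilon$, any $n$ adaptively chosen points with a known polynomial bound on their aspect ratio can be embedded online with distortion $1+\varepsilon$ into $\mathrm{polylog}(n)$ dimensions.*

The precise statement is Theorem 5.3.

## 4 Extension of approximate Isometries

Mahabadi et al. (2018) showed that a map of distortion $D$ has an outer extension of distortion $3D$. We need a statement for approximate isometries which also says where the error occurs.

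**Theorem 4.1.** *There is an absolute constant $C_0$ with the following property. Let $0<\eta\le\delta\le1/2$ and $\varepsilon_0=\eta^{C_0/\sqrt\delta}$. Let $A\subset\mathbb R^d$ be finite and nonempty, and let $f:A\to\mathbb R^k$ be an $\varepsilon_0$-isometry. Then there are maps $F,M:\mathbb R^d\to\mathbb R^k$ and $R:\mathbb R^d\to\mathbb R^d$ such that $(F,M,R)=(f,0,0)$ on $A$ and, for all pairs in $\mathbb R^d$,*

$$\big|\,|\Delta F|^2+|\Delta M|^2+|\Delta R|^2-|\Delta x|^2\big|\le\delta|\Delta M|^2+\eta|\Delta x|^2. \tag{1}$$

The proof is in Appendix C. It first satisfies (1) on average, for arbitrary weights on the pairs, and then applies a fixed point theorem. The averaged step uses that the effective energy of a network depends analytically on its conductances, an idea from the theory of composites (Bergman, 1978; Milton, 2002). A minimax argument for extension by a single point appears in Mahabadi et al. (2018).

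Their Theorem 1.3 shows that $\log(1/\varepsilon_0)$ must be at least of order $1/\sqrt\delta$. The case $\eta=\delta$ gives the qualitative statement asked for in their Open Problem 1. For us, the important case is $\eta\ll\delta$: when $\delta$ is fixed, $\varepsilon_0$ is polynomial in $\eta$.

Applying the theorem to a Johnson–Lindenstrauss map and to its inverse gives the splitting described in Section 3.

**Corollary 4.2.** *Let $0<\eta\le\delta\le1/2$ and $n\ge2$. There is $k\le\eta^{-C/\sqrt\delta}\log n$ such that the following holds. For every $A\subset\mathbb R^d$ with $0\in A$ and $|A|\le n$ there are maps $I,R:\mathbb R^d\to\mathbb R^d$ and $M:\mathbb R^d\to\mathbb R^{d+2k}$ with $(I,M,R)(a)=(a,0,0)$ for $a\in A$ and*

$$\big|\,|\Delta I|^2+|\Delta M|^2+|\Delta R|^2-|\Delta x|^2\big|\le\delta|\Delta M|^2+\eta\big(|\Delta I|^2+|\Delta R|^2\big). \tag{2}$$

*Moreover, there is a map $P:\mathbb R^d\to\mathbb R^{2k}$ with $P(0)=0$ and*

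$$\tfrac12|\Delta P|^2\le|\Delta I|^2+|\Delta M|^2\le2|\Delta P|^2. \tag{3}$$

## 5 Online Dimension Reduction

Consider a complete binary tree of height $h\ge1$ whose leaves are consecutive times. We identify a node $v$ with the interval of times below it. The nodes are ordered in *post-order*: first the left subtree, then the right subtree, then the node itself. The nodes after the leaf $t$ are thus its proper ancestors and the intervals to its right.

To each node we attach a Euclidean space $\mathcal H_v$, and we put $\mathcal H=\bigoplus_v\mathcal H_v$. For $z\in\mathcal H$ we write $z_v$ for its component at $v$ and $z_{[v]}=(z_u)_{u\subseteq v}\in\mathcal H_{[v]}$ for its restriction to the subtree of $v$.

The first step is an online code whose subtrees are low dimensional.

**Proposition 5.1.** *Let $0<\delta\le1/4$ and $\eta=\delta/(7h^2)$. There are spaces $\mathcal H_v$, depending only on $d,h,\delta$, and a rule that assigns to every family of points $x_t\in\mathbb R^d$, indexed by the leaves, maps $G:\mathbb R^d\to\mathcal H$, $R:\mathbb R^d\to\mathbb R^d$ and sets $S_v\subset\mathcal H_{[v]}$ with the following properties.*

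1. *We have $G(0)=0$ and $R(0)=R(x_t)=0$ for all leaves $t$. For all pairs in $\mathbb R^d$,*
$$\big|\,|\Delta G|^2+|\Delta R|^2-|\Delta x|^2\big|\le2\delta|\Delta G|^2+\eta|\Delta R|^2. \tag{4}$$
2. *The vector $G(x_t)$ depends only on $(x_s)_{s\le t}$ and vanishes at all nodes after the leaf $t$.*
3. *The set $S_v$ depends only on $(x_s)_{s\le\max v}$ and contains $G(x)_{[v]}$ for every $x\in\mathbb R^d$. For $0<\sigma\le1/2$, the set $\{z\in S_v:|z|\le2\}$ has a $\sigma$-net whose cardinality has logarithm at most $(h/\delta)^{C/\sqrt\delta}\log(1/\sigma)$.*

The second step does not depend on the data.

**Proposition 5.2.** *For $0<\delta\le1/4$ there is a $\delta$-isometry $Y=(Y_v)_v:\mathcal H\to\bigoplus_v(\mathcal H_{[v]}\oplus\mathcal H_v)$ with the following properties.*

1. *We have $Y_v(z)=(\alpha z_{[v]},\alpha'z_v)$ for some $\alpha,\alpha'\in[0,1]$ that depend on $v$ and $z$.*
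2. *If $z$ vanishes at all nodes after a leaf $t$, then so does $Y(z)$.*
3. *If $|z|\le2$ and $0<\sigma\le1/2$, then at most $(h/\delta)^{C/\sqrt\delta}\log(1/\sigma)$ nodes satisfy $|Y_v(z)|>\sigma$.*

The map $Y$ rotates each subtree towards a separate block, by an angle that varies slowly with the logarithm of its relative mass. It is a version for trees of the logarithmic spiral (John, 1961; Mahabadi et al., 2018). The count in part 3 is the one familiar from online row sampling (Cohen et al., 2016), with time reversed. The propositions are proved in Appendices D and E. Together they give our main result.

**Theorem 5.3.** *For all $0<\varepsilon,\tau\le1/2$ and every $d$ there is an online embedding with accuracy $(\varepsilon,\tau)$ and dimension*

$$m(t)\le\Big(\frac{\log(2t)}{\varepsilon}\Big)^{C/\sqrt\varepsilon}\log^2\frac1\tau .$$

The proof is in Appendix F. For inner products a coarse resolution suffices, and we obtain kernel features for adaptively chosen inputs.

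**Corollary 5.4.** *Let $K$ be a positive semidefinite kernel on an arbitrary set with $K(u,u)\le1$. For $n\ge1$ and $0<\varepsilon\le1/2$ there is a deterministic online rule that maps any inputs $u_1,\ldots,u_n$ to vectors $y_1,\ldots,y_n$ of dimension at most $(\log(2n)/\varepsilon)^{C/\sqrt\varepsilon}$ such that $|\langle y_s,y_t\rangle-K(u_s,u_t)|\le\varepsilon$ for all $s,t$.*

**Remark 5.5.**

- The bound in Theorem 5.3 does not depend on $d$, and the rule does not know the length of the sequence.
- The rule remembers all earlier inputs. It produces short representations, but it is not a streaming algorithm with small memory. It therefore does not conflict with lower bounds for sketches.
- The proof uses Brouwer's theorem and compactness, and we make no claim about running time.

## 6 Conclusion

We have shown that Euclidean dimension reduction remains possible when the data reacts to the representation and no released vector may be changed. Linear maps need essentially one coordinate per point in this setting, while polylogarithmically many suffice for nonlinear rules.

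Three questions remain. First, our exponent depends on $\varepsilon$, and we do not know whether $\mathrm{poly}(\varepsilon^{-1}\log(n/\tau))$ coordinates suffice for a known horizon $n$. The best lower bound we know for that problem is the offline one (Larsen and Nelson, 2017). Second, we do not know whether any dependence on $\tau$ is necessary. Third, a practical method would require a version of Theorem 4.1 whose maps can be evaluated efficiently.

# Supplementary Material

Appendix A lists the standard facts that we use, and Appendix B constructs a polynomial. Appendix C proves the results of Section 4. Appendices D and E prove the two propositions of Section 5, and Appendix F combines them.

## A Standard Results

**Dimension reduction** (Johnson and Lindenstrauss, 1984). Let $0<\varepsilon\le1/2$. Every Euclidean set of at most $n\ge2$ points admits an $\varepsilon$-isometry into $\mathbb R^k$ whenever $k\ge C\varepsilon^{-2}\log n$. If the set contains $0$, we may assume that $0$ is mapped to $0$.

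**Restricted isometries** (Baraniuk et al., 2008). Let $1\le r\le N$ and $0<\delta\le1/2$. There is a matrix $B$ with $N$ columns and at most $C\delta^{-2}r\log(2N/r)$ rows such that $\big||Bz|^2-|z|^2\big|\le\delta|z|^2$ for all $z$ with at most $r$ nonzero entries.

**Network reduction.** Let $Z$ be a finite set with positive weights $c_{xy}$ on all pairs, and let $\emptyset\ne A\subset Z$. There are weights $c'_{aa'}\ge0$ such that, for every vector-valued $u$ on $A$, the minimum of $\sum c_{xy}|u(x)-u(y)|^2$ over all extensions of $u$ to $Z$ equals $\sum c'_{aa'}|u(a)-u(a')|^2$. Indeed, minimizing over the value at one point $x$ removes $x$ and adds $c_{xy}c_{xy'}/\sum_{z}c_{xz}$ to the weight of each pair $\{y,y'\}$.

**Two constants theorem** (see Ransford, 1995). Let $\varphi$ be holomorphic near the disc $|t|\le1/2$. Suppose $|\varphi|\le b$ on this disc and $|\varphi|\le a\le b$ on $[-1/2,1/2]$. Then $|\varphi(t)|\le\sqrt{ab}$ for $|t|\le1/5$. Here we use that, in either half disc, the harmonic measure of the arc at such a point $t$ is

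$$\tfrac2\pi\Big|\arg\tfrac{1+2t}{1-2t}\Big|\le\tfrac4\pi\arctan\tfrac25<\tfrac12 .$$

**Maximal inequality.** Let $\nu$ be a positive weight on a finite ordered set, and let $\zeta^*(u)$ be the largest $\nu$-average of $|\zeta|$ over an interval containing $u$. Then

$$\sum_u\nu(u)\zeta^*(u)^2\le16\sum_u\nu(u)\zeta(u)^2. \tag{5}$$

To see this, note that every family of intervals has a subfamily with the same union that covers no point more than twice. Hence $\nu(\zeta^*>\lambda)\le\frac4\lambda\sum_{|\zeta|>\lambda/2}\nu|\zeta|$. Integrating against $2\lambda\,d\lambda$ gives (5).

## B Auxiliary Result on Polynomials

**Lemma B.1.** *Let $0<\rho\le\delta\le1/2$. There are $N\le C\delta^{-1/2}\log(1/\rho)$ and a polynomial $p$ of degree at most $2N$, whose coefficients have absolute sum at most $C^N$, such that*

- *(a) $p(\mu)\ge1/\rho$ on $[-1,\delta/4]$,*
- *(b) $p(\mu)\ge1/\mu-\rho$ on $[\delta/4,1]$,*
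- *(c) $p(\mu)\le1/\mu+2\rho$ on $[\delta/2,1]$.*

*Proof.* Let $T_N$ be the Chebyshev polynomial, and put $q_a(\mu)=T_N(1+a-\mu)$ for $0<a<1$. Then $|q_a|\le1$ on $[a,1]$, the function $q_a$ is decreasing on $(-\infty,a]$, and $q_a(a/2)\ge\frac12(1+\sqrt a)^N$. Choose the smallest $N$ with $\frac12(1+\sqrt\delta/2)^N\ge4/\rho^2$, and set

$$p_0(\mu)=\frac{1-q_{\delta/4}(\mu)/q_{\delta/4}(0)}{\mu},\qquad p=p_0+\rho\,q_{\delta/2}^2 .$$

The polynomial $p_0$ is nonnegative on $[-1,1]$, because its numerator has the sign of $\mu$. On $[\delta/4,1]$ we have $|p_0-1/\mu|\le\rho^2/\delta\le\rho$. This gives (b) and (c). For $\mu\le\delta/4$ we have $q_{\delta/2}(\mu)\ge1/\rho$, which gives (a). Finally, $|q_a|\le C^N$ on the complex unit disc, so Cauchy's estimates bound the coefficients. ∎

## C Proofs for the Extension of approximate Isometries

Let $A,f,\delta,\eta$ be as in Theorem 4.1. Fix a finite set $Z\subset\mathbb R^d$ that strictly contains $A$, and let $g:Z\to\mathbb R^d$ be the inclusion. For maps $F,M,R$ on $Z$ and a pair $e$ of distinct points of $Z$, define the two violations

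$$V_e^\pm=\frac{\pm\big(|\Delta F|^2+|\Delta M|^2+|\Delta R|^2-|\Delta x|^2\big)-\delta|\Delta M|^2}{|\Delta x|^2}-\eta .$$

Inequality (1) on $Z$ says that all violations are nonpositive. We first achieve this on average.

**Lemma C.1.** *For every probability vector $w=(w_e^\pm)$ with positive entries there are maps $F,M,R$ on $Z$ that equal $f,0,0$ on $A$ and satisfy $\langle w,V\rangle\le0$. They can be chosen to depend continuously on $w$.*

*Proof.* For functions $u$ on $Z$ define the quadratic forms

$$E(u)=\sum_e(w_e^++w_e^-)\frac{|\Delta u|^2}{|\Delta x|^2},\qquad Q(u)=\sum_e(w_e^+-w_e^-)\frac{|\Delta u|^2}{|\Delta x|^2}.$$

We use the same letters for the associated bilinear forms. Linear operations act coordinatewise on vector-valued functions. We have $|Q|\le E$ and $E(g)=1$, and we must show

$$Q(F)+Q(M)-\delta E(M)+Q(R)\le Q(g)+\eta. \tag{6}$$

**Diagonalization.** The form $E$ is an inner product on the space $U$ of scalar functions that vanish on $A$. Define a self-adjoint operator $T$ on $U$ by $E(Tu,u')=Q(u,u')$. Let $(\xi_j)$ be an orthonormal eigenbasis, with eigenvalues $\mu_j\in[-1,1]$.

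Let $\bar u$ be the extension of $u|_A$ that minimizes $E$. It is $E$-orthogonal to $U$. Put

$$b_j(u)=Q(\bar u,\xi_j),\qquad b(u)=\sum_jb_j(u)\xi_j.$$

The function $b(u)$ represents the functional $Q(\bar u,\cdot)$ on $U$. In particular it does not depend on the basis, and $\sum_j|b_j(u)|^2\le E(\bar u)$ by the Cauchy–Schwarz inequality. Every extension of $u|_A$ has the form $\tilde u=\bar u+\sum_jc_j\xi_j$, and

$$E(\tilde u)=E(\bar u)+\sum_j|c_j|^2,\qquad Q(\tilde u)=Q(\bar u)+\sum_j\big(2\langle b_j(u),c_j\rangle+\mu_j|c_j|^2\big). \tag{7}$$

**Comparison of $f$ and $g$.** For real $|t|<1$, formula (7) shows that the minimum of $E+tQ$ over all extensions of $u|_A$ is

$$\Lambda_t(u)=E(\bar u)+tQ(\bar u)-t^2\sum_j\frac{|b_j(u)|^2}{1+t\mu_j}. \tag{8}$$

The form $E+tQ$ has positive weights. By network reduction, $\Lambda_t(u)$ is a nonnegative combination of the numbers $|u(a)-u(a')|^2$ with $a,a'\in A$. Since $f$ is an $\varepsilon_0$-isometry,

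$$|\Lambda_t(f)-\Lambda_t(g)|\le\varepsilon_0\Lambda_t(g)\le2\varepsilon_0 .$$

We also have $E(\bar g)\le1$, and the case $t=0$ gives $E(\bar f)\le2$.

By (8), the function $\varphi(t)=\Lambda_t(f)-\Lambda_t(g)$ is holomorphic in the unit disc. For complex $|t|\le1/2$ it satisfies $|\varphi(t)|\le2E(\bar f)+2E(\bar g)\le6$. The two constants theorem gives $|\varphi(t)|\le4\sqrt{\varepsilon_0}$ for $|t|\le1/5$. Hence the $i$-th Taylor coefficient of $\varphi$ is at most $4\cdot5^i\sqrt{\varepsilon_0}$ in absolute value.

The coefficient of $t$ is $Q(\bar f)-Q(\bar g)$. Up to sign, the coefficient of $t^{i+2}$ is $\sum_j\mu_j^i\big(|b_j(f)|^2-|b_j(g)|^2\big)$. Let $p$ be the polynomial of Lemma B.1 with $\rho=\eta/6$, and put

$$L(u)=Q(\bar u)-\sum_jp(\mu_j)|b_j(u)|^2 .$$

If $C_0$ is large enough, we obtain

$$|L(f)-L(g)|\le C^N\sqrt{\varepsilon_0}\le\rho. \tag{9}$$

**Choice of the maps.** Define continuous functions on $[-1,1]$ by

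$$\chi(\mu)=\frac1{\max(\mu,\delta/2)},\qquad\psi=\sqrt{\tfrac2\delta\,(p-\chi-2\rho)_+},\qquad\omega(\mu)=\min\big(1,(1-4\mu/\delta)_+\big).$$

We set

$$F=\bar f-\chi(T)b(f),\qquad M=\psi(T)b(f),\qquad R=\omega(T)(g-\bar g).$$

These maps have the required values on $A$. They depend continuously on $w$. Indeed, $\bar f,\bar g,b(f)$ and $T$ solve invertible linear systems with continuous coefficients. Moreover, $T$ becomes a symmetric matrix after conjugation with the square root of the matrix of $E$, so continuous functions of $T$ are continuous in $w$.

By Lemma B.1(c), $\psi$ vanishes for $\mu\ge\delta/2$. Hence $(\mu-\delta)\psi^2\le-(p-\chi-2\rho)_+$ on all of $[-1,1]$. Since $\mu\chi\le1$, we also have $-2\chi+\mu\chi^2\le-\chi$. Now (7) gives

$$Q(F)+Q(M)-\delta E(M)\le Q(\bar f)-\sum_j\big(p(\mu_j)-2\rho\big)|b_j(f)|^2\le L(f)+4\rho. \tag{10}$$

Next, for all vectors $b,c$ and all $\mu\in[-1,1]$,

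$$\mu\,\omega(\mu)^2|c|^2-p(\mu)|b|^2\le2\langle b,c\rangle+\mu|c|^2+\rho\big(|b|^2+|c|^2\big). \tag{11}$$

For $\mu\le\delta/4$ this follows from $\mu\omega^2\le\mu$, Lemma B.1(a) and $-|b|^2/\rho\le2\langle b,c\rangle+\rho|c|^2$. For $\mu\ge\delta/4$ it follows from $\omega=0$, Lemma B.1(b) and $-|b|^2/\mu\le2\langle b,c\rangle+\mu|c|^2$.

Write $g=\bar g+\sum_jc_j\xi_j$, and sum (11) over $j$ with $(\mu,b,c)=(\mu_j,b_j(g),c_j)$. Since $\sum_j(|b_j(g)|^2+|c_j|^2)\le E(g)=1$, we get

$$Q(R)+L(g)\le Q(g)+\rho. \tag{12}$$

Adding (9), (10) and (12) proves (6). ∎

*Proof of Theorem 4.1.* Let $n_Z$ be the number of pairs in $Z$, and let $0<\sigma<1/(4n_Z)$. Let $W$ be the compact convex set of probability vectors $(w_e^\pm)$ whose entries are all at least $\sigma$. Let $V(w)$ be the vector of violations of the maps from Lemma C.1.

By Brouwer's theorem, the map sending $w$ to the Euclidean projection of $w+V(w)$ onto $W$ has a fixed point $w$. At this point,

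$$\langle w',V(w)\rangle\le\langle w,V(w)\rangle\le0\qquad\text{for all }w'\in W.$$

Let $V_{\max}$ be the largest entry of $V(w)$. Choose $w'$ to have mass $\sigma$ on all other entries. This gives

$$(1-2\sigma n_Z)V_{\max}\le-\sigma\sum_e(V_e^++V_e^-)=2\sigma\sum_e\Big(\delta\frac{|\Delta M|^2}{|\Delta x|^2}+\eta\Big).$$

Since $V_e^+\ge\frac12|\Delta M|^2/|\Delta x|^2-2$, each summand on the right is at most $V_{\max}+3$. Therefore

$$V_{\max}\le\frac{6\sigma n_Z}{1-4\sigma n_Z}.$$

As $\sigma\to0$, the maps have bounded Lipschitz constants and fixed values on $A$. A subsequence thus converges to maps that satisfy (1) on $Z$.

Maps satisfying (1) are $2$-Lipschitz. We let $Z$ increase to a countable dense subset of $\mathbb R^d$, pass to a diagonal subsequence, and extend the limit by continuity. ∎

*Proof of Corollary 4.2.* We use Theorem 4.1 with parameters $\delta/2$ and $\eta/12$. Let $\varepsilon_0$ be the corresponding tolerance. Choose an $(\varepsilon_0/2)$-isometry $f:A\to\mathbb R^k$ with $f(0)=0$, where $k=\lceil C\varepsilon_0^{-2}\log n\rceil$. Both $f$ and $f^{-1}$ are $\varepsilon_0$-isometries. Let $(F_1,M_1,R)$ and $(F_2,M_2,R_2)$ be their extensions, and put

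$$P=(F_1,M_1),\qquad I=F_2\circ F_1,\qquad M=(M_1,\,M_2\circ F_1,\,R_2\circ F_1).$$

The values on $A$ are as claimed. By (1), each of the two extensions changes squared distances by a factor in $[1/2,2]$. This proves (3). With $\Sigma=|\Delta I|^2+|\Delta M|^2+|\Delta R|^2$, it also gives $|\Delta F_1|^2\le2\Sigma$ and $|\Delta x|^2\le4\Sigma$. Adding the two instances of (1) yields

$$\big|\Sigma-|\Delta x|^2\big|\le\tfrac\delta2|\Delta M|^2+\tfrac\eta{12}\big(|\Delta x|^2+|\Delta F_1|^2\big)\le\tfrac\delta2|\Delta M|^2+\tfrac\eta2\Sigma .$$

Since $\eta\le\delta$, this implies (2). ∎

## D Construction of the online Code

*Proof of Proposition 5.1.* Apply Corollary 4.2 with $n=2^h+1$, so that $k\le(h/\delta)^{C/\sqrt\delta}$. For each admissible set $A$ we fix one choice of the maps in advance. Put $\mathcal H_v=\mathbb R^d$ for a leaf and $\mathcal H_v=\mathbb R^{d+2k}\oplus\mathbb R^d$ for an inner node.

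**The maps.** For each node $v$ we define inputs $x_t^v$ for $t\in v$ and maps $G_v:\mathbb R^d\to\mathcal H_{[v]}$ and $R_v:\mathbb R^d\to\mathbb R^d$. At the root, $x_t^v=x_t$. If $v$ has left child $v_0$ and right child $v_1$, then

$$x_t^{v_0}=x_t^v\quad(t\in v_0),\qquad x_t^{v_1}=R_{v_0}(x_t^v)\quad(t\in v_1).$$

For a leaf $v=\{t\}$, let $G_v$ be the orthogonal projection onto the span of $x_t^v$, and let $R_v=\mathrm{Id}-G_v$.

For an inner node $v$, let $I_v,M_v,R_v,P_v$ be the maps of Corollary 4.2 for the set $\{0\}\cup\{x_t^v:t\in v\}$. Put

$$r_0=R_{v_0}\circ I_v,\qquad r_1=R_{v_1}\circ r_0,\qquad G_v=\big(G_{v_0}\circ I_v,\;G_{v_1}\circ r_0,\;(M_v,r_1)\big).$$

The input $x_t^v$ is obtained from $x_t$ by applying maps $R_u$ with $\max u<\min v$. Hence the definitions can be carried out in post-order, and $G_v,R_v$ depend only on $(x_s)_{s\le\max v}$. All maps send $0$ to $0$, and $R_v(x_t^v)=0$ for $t\in v$. We let $G,R$ be the maps at the root and put $S_v=G_v(\mathbb R^d)$.

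**Part 1.** Put $\delta_l=\delta+7l\eta$, so that $\delta_l\le2\delta\le1/2$ for $l\le h$. We claim that every node $v$ of height $l$ satisfies

$$\big|\,|\Delta G_v|^2+|\Delta R_v|^2-|\Delta x|^2\big|\le\delta_l|\Delta G_v|^2+\eta|\Delta R_v|^2. \tag{13}$$

For a leaf the left side is zero. Suppose that (13) holds for the children of $v$. Then $(G_{v_0},R_{v_0})$ and $(G_{v_1},R_{v_1})$ change squared distances by factors in $[1/2,2]$. It follows that

$$|\Delta r_1|^2\le|\Delta G_v|^2,\qquad|\Delta r_0|^2\le2|\Delta G_v|^2,\qquad\tfrac14|\Delta G_v|^2\le|\Delta I_v|^2+|\Delta M_v|^2\le4|\Delta G_v|^2. \tag{14}$$

Now add three estimates: (2) for the pair $x,x'$, (13) for $v_0$ and the pair $I_v(x),I_v(x')$, and (13) for $v_1$ and the pair $r_0(x),r_0(x')$. This bounds the left side of (13) for $v$ by

$$\delta_{l-1}|\Delta G_v|^2+\eta\big(|\Delta I_v|^2+|\Delta r_0|^2+|\Delta r_1|^2\big)+\eta|\Delta R_v|^2 .$$

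By (14), the middle term is at most $7\eta|\Delta G_v|^2$. This proves (13), and the case of the root gives (4).

**Part 2.** For an inner node $v$ and $t\in v$ we have $I_v(x_t^v)=x_t^v$ and $M_v(x_t^v)=0$. Therefore

$$G_v(x_t^v)=\begin{cases}\big(G_{v_0}(x_t^{v_0}),\,0,\,0\big)&\text{if }t\in v_0,\\[2pt]\big(G_{v_0}(x_t^v),\,G_{v_1}(x_t^{v_1}),\,0\big)&\text{if }t\in v_1.\end{cases}$$

In the second case the map $G_{v_0}$ is known before time $t$. Both assertions follow by induction along the path from the leaf $t$ to the root.

**Part 3.** Unrolling the recursion shows that $G(x)_{[v]}\in S_v$ for all $x$. For a leaf, $S_v$ is contained in a line. For an inner node, (3) and (14) give

$$\tfrac18|\Delta P_v|^2\le|\Delta G_v|^2\le8|\Delta P_v|^2 .$$

Since $G_v(0)=0$ and $P_v(0)=0$, the set $\{z\in S_v:|z|\le2\}$ is a $3$-Lipschitz image of a subset of the ball of radius $6$ in $\mathbb R^{2k}$. It therefore has a $\sigma$-net with at most $(C/\sigma)^{2k}$ points. ∎

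## E Almost isometric Sparsification

*Proof of Proposition 5.2.* Put $\gamma=\sqrt{\delta/448}$ and $\beta=(h+1)^{-1/2}$. For $z\in\mathcal H$ let

$$b_u=|z_u|,\qquad a_v^2=\sum_{u\subseteq v}b_u^2,\qquad w_v^2=a_v^2+\sum_{u\text{ after }v}b_u^2 .$$

Both $a_v^2$ and $w_v^2$ are sums over intervals in post-order, and both intervals contain the subtree of $v$. Define

$$\theta_v=\min\Big(\frac\pi2,\;\beta\big((w_v/a_v)^\gamma-1\big)\Big),\qquad\kappa_v=\prod_{u\supsetneq v}\cos\theta_u,$$

with $\theta_v=\pi/2$ if $a_v=0$. Our map is

$$Y_v(z)=\big(\kappa_v\sin\theta_v\;z_{[v]},\;\;\kappa_v\cos\theta_v\;z_v\big).$$

Part 1 holds by definition.

**Part 2.** Let $v$ come after the leaf $t$. If $a_v=0$, then $Y_v(z)=0$. Otherwise $v$ is a proper ancestor of $t$. Then $z$ vanishes at $v$ and at all later nodes. Hence $w_v=a_v$ and $\theta_v=0$, and again $Y_v(z)=0$.

**Part 3.** Call a node $v$ *heavy* if $\theta_v<\pi/2$ and $a_v>\sigma$. Since $|Y_v(z)|\le\kappa_va_v$, a node with $|Y_v(z)|>\sigma$ is the root or a child of a heavy node.

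A heavy node satisfies $(w_v/a_v)^\gamma\le3\sqrt{h+1}$, so $w_v^2\le\lambda a_v^2$ with $\lambda=(9(h+1))^{1/\gamma}$. If $v'$ has the same depth as the heavy node $v$ and lies to its right, then

$$w_{v'}^2\le w_v^2-a_v^2\le(1-1/\lambda)\,w_v^2 .$$

Heavy nodes satisfy $\sigma<w_v\le2$. So each depth contains at most $1+2\lambda\ln(2/\sigma)$ of them. Summing over the depths proves part 3.

**The isometry property.** After reordering coordinates, $Y(z)=(\Theta_u\otimes z_u)_u$, where

$$\Theta_u=\big((\kappa_v\sin\theta_v)_{v\supseteq u},\;\kappa_u\cos\theta_u\big)$$

is a unit vector that depends only on the norms $b=(b_v)_v$. For two vectors $z,z'$ this gives

$$|Y(z)-Y(z')|^2-|z-z'|^2=\sum_u\langle z_u,z_u'\rangle\,|\Theta_u-\Theta_u'|^2. \tag{15}$$

We interpolate the norms linearly, $b(r)=(1-r)b+rb'$ for $r\in[0,1]$, and evaluate $a_v,w_v,\theta_v,\Theta_u$ along this path. A dot denotes the derivative in $r$. Only nodes with $b_ub_u'>0$ contribute to (15). For such a node, $\Theta_u(r)$ is Lipschitz and $\int_0^1b_u(r)^{-2}dr=1/(b_ub_u')$. The Cauchy–Schwarz inequality yields

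$$b_ub_u'\,|\Theta_u-\Theta_u'|^2\le\int_0^1b_u(r)^2\,|\dot\Theta_u(r)|^2\,dr. \tag{16}$$

Fix $r\in(0,1)$ at which the derivatives exist. Discard the nodes with $b_u(r)=0$, which also have $\dot b_u=0$. On the remaining nodes put $\nu(u)=b_u(r)^2$ and $\zeta(u)=\dot b_u/b_u(r)$. For $v\supseteq u$, both $\dot a_v/a_v$ and $\dot w_v/w_v$ are $\nu$-averages of $\zeta$ over intervals that contain $u$. Consequently

$$|\dot\theta_v|\le\gamma(\theta_v+\beta)\Big|\frac{\dot w_v}{w_v}-\frac{\dot a_v}{a_v}\Big|\le2\gamma(\theta_v+\beta)\,\zeta^*(u).$$

The angles $(\theta_v)_{v\supseteq u}$ are spherical coordinates of $\Theta_u$, so $|\dot\Theta_u|^2=\sum_{v\supseteq u}\kappa_v^2\dot\theta_v^2$. On $[0,\pi/2]$ we have $(\theta+\beta)^2\le5\sin^2\theta+2\beta^2$. Since $\sum_{v\supseteq u}\kappa_v^2\sin^2\theta_v\le1$ and at most $h+1$ nodes contain $u$,

$$|\dot\Theta_u|^2\le4\gamma^2\big(5+2(h+1)\beta^2\big)\zeta^*(u)^2=28\gamma^2\zeta^*(u)^2 .$$

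We sum over the contributing nodes and use the maximal inequality (5):

$$\sum_ub_u(r)^2|\dot\Theta_u|^2\le448\gamma^2\sum_u\dot b_u^2=\delta\,|b-b'|^2\le\delta\,|z-z'|^2 .$$

Together with (15) and (16), this shows that $Y$ is a $\delta$-isometry. ∎

## F Proof of the main Result

*Proof of Theorem 5.3.* Put $\delta=\varepsilon/10$. For $h=1,2,\ldots$ let $\mathcal T_h$ be the tree of height $h$ with leaves $2^h-1,\ldots,2^{h+1}-2$. The time $t\ge1$ belongs to a tree of height $h(t)\le\log(2t)$.

**Encoding.** Put $x_t^1=x_t$ for all $t\ge0$. Given the points $x_t^h$, apply Proposition 5.1 to those with $t\in\mathcal T_h$, and call the resulting maps $G^h,R^h$. For all $t\ge0$ define

$$z_t^h=G^h(x_t^h),\qquad x_t^{h+1}=R^h(x_t^h).$$

If the input sequence is finite, we pad it with zeros for the analysis.

For $h<h(t)$, the maps $G^h,R^h$ are known before time $t$. For $h=h(t)$, the vector $z_t^h$ is known at time $t$ by part 2 of Proposition 5.1. For $h>h(t)$ we have $x_t^h=0$ and $z_t^h=0$. Thus $z_t=(z_t^h)_h$ is determined at time $t$, and $z_0=0$.

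Fix $s,t$ and write $D_h=|x_s^h-x_t^h|^2$ and $\eta_h=\delta/(7h^2)$. Then $\sum_h\eta_h\le\delta/4$. Inequality (4) gives $(1-\eta_h)D_{h+1}\le D_h$, so $D_h\le2D_1$ for all $h$. Also, $D_h=0$ for large $h$. Summing (4) over $h$ therefore yields

$$\big|\,|z_s-z_t|^2-|x_s-x_t|^2\big|\le2\delta|z_s-z_t|^2+\delta|x_s-x_t|^2. \tag{17}$$

Taking $s=0$ shows that $|z_t|\le2$.

**Sparsifying and rounding.** Let $Y^h$ be the map of Proposition 5.2 for $\mathcal T_h$. Put

$$\sigma_h=4^{-h-2}\tau,\qquad N_h=\big\lceil(h/\delta)^{C/\sqrt\delta}\log(1/\sigma_h)\big\rceil$$

with a sufficiently large constant $C$. For each node $v$ of $\mathcal T_h$, all vectors $Y_v^h(z_t^h)$ lie in the set

$$\big\{(\alpha z,\alpha'z_v):z\in S_v,\ |z|\le2,\ \alpha,\alpha'\in[0,1]\big\}.$$

This set is known at time $\max v$. By part 3 of Proposition 5.1 and a discretization of $\alpha,\alpha'$, it has a $\sigma_h$-net $\mathcal N_v$ that contains $0$ and satisfies $\log|\mathcal N_v|\le N_h$. At time $\max v$ we fix such a net and a $\delta$-isometry

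$$J_v:\mathcal N_v\to\mathbb R^{k_h},\qquad J_v(0)=0,\qquad k_h=\lceil C\delta^{-2}N_h\rceil.$$

Let $q_{t,v}=0$ if $|Y_v^h(z_t^h)|\le\sigma_h$. Otherwise let $q_{t,v}$ be a point of $\mathcal N_v$ within distance $\sigma_h$ of $Y_v^h(z_t^h)$. For each $t$, the rounding error over all nodes of all trees has norm at most

$$\Big(\sum_{h\ge1}2^{h+1}\sigma_h^2\Big)^{1/2}\le\tau/4. \tag{18}$$

If $\max v>t$, then $Y_v^h(z_t^h)=0$. For $h=h(t)$ this follows from part 2 of the two propositions, and for $h>h(t)$ it follows from $z_t^h=0$. In these cases $J_v(q_{t,v})=0$, whichever net and map are chosen later. Hence the vector

$$p_t^h=\big(J_v(q_{t,v})\big)_{v\in\mathcal T_h}$$

is determined at time $t$.

**Compressing.** The vector $p_t^h$ has fewer than $2^{h+1}k_h$ entries. By part 3 of Proposition 5.2, at most $N_hk_h$ of them are nonzero. Fix in advance a matrix $B_h$ that is a restricted isometry, with error $\delta$, for vectors with at most $2N_hk_h$ nonzero entries. Since $\log(1/\sigma_h)\le Ch\log(1/\tau)$, its number of rows can be taken to satisfy

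$$m_h\le C\delta^{-2}hN_hk_h\le(h/\delta)^{C/\sqrt\delta}\log^2(1/\tau).$$

At time $t$ we output

$$y_t=\big(B_1p_t^1,\ldots,B_{h(t)}p_t^{h(t)},0,0,\ldots\big).$$

This vector is supported on the first $\sum_{h\le h(t)}m_h$ coordinates, which gives the stated dimension.

**Accuracy.** Apart from rounding, $y_t$ is obtained from $x_t$ in four steps. The first is controlled by (17). The other three apply the maps $Y^h$, the maps $J_v$ and the matrices $B_h$ on orthogonal blocks. Each of these changes the relevant squared distances by a factor in $[1-\delta,1+\delta]$. For $\delta\le1/20$, the product of the four factors lies between

$$\frac{(1-\delta)^4}{1+2\delta}\ge1-\varepsilon\qquad\text{and}\qquad\frac{(1+\delta)^4}{1-2\delta}\le1+\varepsilon .$$

The same bounds hold for its square root. By (18), rounding changes a distance by at most $\tau/2$, and the last two steps enlarge this error by a factor of at most $2$. The embedding therefore has accuracy $(\varepsilon,\tau)$. ∎

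*Proof of Corollary 5.4.* Apply the Gram–Schmidt process to the feature vectors $K(u_t,\cdot)$. This produces, online, points $x_t$ in the unit ball of $\mathbb R^n$ with $\langle x_s,x_t\rangle=K(u_s,u_t)$. Apply Theorem 5.3 with accuracy $(\varepsilon/30,\varepsilon/30)$. Every distance among $x_0,\ldots,x_n$ is at most $2$ and changes by at most $\varepsilon/10$, so its square changes by at most $\varepsilon/2$. Since $x_0=y_0=0$, polarization shows that every inner product changes by at most $3\varepsilon/4$. ∎
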